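# Self-Organized Message Schedules in Event-Driven Distributed Optimization With Attractive Coupling and Small Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the event-driven optimization scheme of Zhong and Cassandras, a node broadcasts when the error in the other nodes' estimate of its state reaches a fixed multiple of the norm of its gradient. We ask what pattern these uncoordinated broadcasts form. We consider static estimates, no delays, a small threshold gain, and sufficiently frequent, non-simultaneous state updates at a common average rate. We assume that the gradient flow approaches a nondegenerate minimum along its slowest mode, and that this mode couples the nodes attractively over a connected graph. We prove that the network then settles into a time-division schedule. After a transient, the order of neighboring nodes changes at most an explicit number of times, independent of the threshold. Eventually neighbors alternate strictly, all nodes have approximately the same period, and the gaps between broadcasts approximately solve a linear system on the graph. On trees, and for almost all weights on any connected graph, neighbors stay separated by a positive fraction of the period. A strongly convex example with four nodes shows that the attraction condition cannot be dropped.**

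***Index Terms*—Desynchronization, distributed optimization, event-driven communication, inter-event times, sensor networks.**

## I. Introduction

Wireless nodes that cooperate on an optimization task pay for communication in two ways. Each message consumes energy, and messages sent at nearly the same time compete for the channel. Event-driven communication addresses the first cost, but it appears to aggravate the second. Periodic traffic can be assigned to time slots, whereas event-driven traffic is generated whenever a local condition happens to be met. It may also load some nodes more heavily than others.

Zhong and Cassandras [1] proposed a scheme in which each of $N$ nodes controls one block of the argument of a common objective $H$. A node takes gradient steps using estimates of the other blocks. It broadcasts when the error in the estimate of its own block reaches $K$ times the norm of its update direction. They proved that the gradient of $H$ tends to zero if $K$ and the step size are small. Their analysis leaves open the question studied here: *how are the broadcast times of different nodes related?*

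We show that for a broad class of objectives the scheme builds a transmission schedule, although nothing in its design aims at one. A node's error grows at a speed equal to the norm of its gradient, and its threshold is proportional to the same norm. Every node is therefore an oscillator with period close to $K$, whatever the size of its gradient. A message from a neighbor changes the gradient slightly and so shifts the phase of the oscillator. While the states descend $H$, the phases $\phi_i$ descend a second objective,

$$\frac12\sum_{i<j}J_{ij}\left(\{\phi_i-\phi_j\}-\frac12\right)^2, \tag{1}$$

where $\{\cdot\}$ is the fractional part and the weights $J_{ij}$ come from the Hessian of $H$ at the minimum. For nonnegative weights, (1) penalizes neighbors that transmit close together. On phases in $\{0,1/2\}$, minimizing it is the maximum cut problem.

Our main result, Theorem 2, assumes static estimation, no delays, a small $K$, and a step size small compared with $K^2$. Updates must be non-simultaneous and have a common average rate. The gradient flow must approach a nondegenerate minimum along its slowest mode, and the weights must be nonnegative and define a connected graph. The graph is otherwise arbitrary, and nothing is assumed about the phases. We prove that neighbors eventually alternate and that the difference between the message counts of any two nodes stays bounded. We also identify the period and the possible gaps.

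The main difficulty is that (1) is not differentiable where two neighbors transmit together. Averaging does not determine what happens there, and a group of nearly simultaneous nodes might keep changing order forever. We exclude this by showing that each change of order increases a squared norm of the gradient of (1) by a fixed amount. The subsequent decrease of (1) can pay for only a bounded number of these increases.

Later work on event-driven optimization, such as [2], [3], addresses convergence and lower bounds on inter-event times. Asymptotic traffic patterns have been studied for linear control loops with a single trigger. The planar case is treated in [4], [5], and we share with [4] the idea of expanding in a small threshold parameter. Higher dimensions are treated in [6], where chaotic traffic is also exhibited. With a single trigger, the relative timing of nodes is not at issue.

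In a separate line of work, pulse-coupled oscillators [7] are *designed* to produce time-division schedules [8], [9], including on locally connected networks [10]. One such protocol is interpreted as gradient descent, on the complete graph, in [11]. That symmetric, odd phase coupling yields a gradient system is classical [12]. We know of no earlier result showing that the triggers of an optimization algorithm produce such a schedule, nor of an earlier version of the bound on changes of order.

Section II describes the scheme, and Section III derives the law that governs its broadcast times. Section IV proves the main result and gives a counterexample with weights of mixed sign. Section V treats formation and coverage control, and Section VI concludes.

## II. Event-Driven Optimization Framework

There are $N\ge2$ nodes, and node $i$ controls the block $s_i\in\mathbb R^{n_i}$ of $\mathbf s=(s_1,\dots,s_N)$. Let $x_i(t)$ be its state at time $t$, and let $\hat x_i(t)$ be the last state it has broadcast. Both are right-continuous step functions. All nodes broadcast at time $0$, so $x(0)=\hat x(0)=\mathbf s^0$. Norms are Euclidean, and a prime denotes a transpose.

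The update direction of node $i$ is

$$d_i(t)=-\nabla_iH\big(\hat x_1(t),\dots,x_i(t),\dots,\hat x_N(t)\big).$$

At each of its update times $t>0$, node $i$ sets

$$x_i(t)=x_i(t^-)+\alpha d_i(t^-). \tag{2}$$

It then broadcasts, so that $\hat x_i(t)=x_i(t)$, if and only if

$$\|x_i(t)-\hat x_i(t^-)\|\ge K\|d_i(t^-)\|. \tag{3}$$

This is the scheme of [1, eqs. (3), (7)–(11)] with gradient directions, the Euclidean error function, and $K=K_\delta$. We make no change to it.

Let $\tau_i(t)$ be the time of the last broadcast of node $i$ *strictly before* $t$. We say that $i$ *overtakes* $j$ at time $t$ if $i$ broadcasts at $t$ and $\tau_j(t)<\tau_i(t)$. In other words, $i$ broadcasts twice with no broadcast of $j$ in between. Two nodes alternate exactly when neither overtakes the other.

## III. Timing of Communication Events

We measure time so that a node performs, on average, one update every $\alpha$ time units.

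*Assumption 1:* No two updates are simultaneous. For each node $i$ and each interval $I\subset(0,\infty)$ of length $|I|\le K$, the number $\#_i(I)$ of updates of $i$ in $I$ satisfies

$$\big|\alpha\,\#_i(I)-|I|\big|\le\eta K^2.$$

The tolerance $\eta$ will be small. The assumption implies that $\alpha\le\eta K^2$ and that consecutive updates of a node are at most $\eta K^2$ apart. It holds if $\alpha\le\eta K^2/2$ and each node updates once in each slot of length $\alpha$, at arbitrary distinct instants. It also allows a small clock drift.

*Assumption 2:* The function $H$ is twice continuously differentiable, and $\nabla H$ is $L$-Lipschitz. The solution of $\dot y=-\nabla H(y)$, $y(0)=\mathbf s^0$, converges to a point other than $\mathbf s^0$, which we take as the origin. The matrix $A=\nabla^2H(0)$ is positive definite, with smallest eigenvalue $\mu$ and corresponding eigenspace $E$. The distance from $y(t)/\|y(t)\|$ to $E$ tends to zero.

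Convexity is not required. For a positive definite quadratic, the assumption only says that $\mathbf s^0$ is not orthogonal to $E$.

*Assumption 3:* With $A_{ij}$ denoting the blocks of $A$, the numbers

$$m_i=\|v_i\|^2,\qquad J_{ij}=-v_i'A_{ij}v_j\quad(i\ne j)$$

are the same for all unit vectors $v\in E$, and every $m_i$ is positive.

If $\mu$ is simple, this only says that every node takes part in the slowest mode. We have $J_{ij}=J_{ji}$, and we set $J_{ii}=0$. From $Av=\mu v$ we obtain

$$v_i'A_{ii}v_i=\mu m_i+\sum_jJ_{ij}. \tag{4}$$

Define the nominal period $P$, the *age* $a_i$ of the last message of node $i$, and a function $R_i$ by

$$P=K-\frac{\mu K^2}{2},\qquad a_i(t)=\frac{t-\tau_i(t)}{P},$$

$$R_i(t)=a_i(t)-1+\frac K{m_i}\sum_jJ_{ij}\Big(a_j(t)-\frac12\Big). \tag{5}$$

Our estimates concern times $t\ge T$, gains $K\le K_0$ and tolerances $\eta\le\eta_0$. The constants in $O(\cdot)$ depend only on $H$. A quantity is $o(1)$ if, for each $\varepsilon>0$, it is bounded by $\varepsilon$ for suitable $T,K_0,\eta_0$ that depend only on $H,\mathbf s^0,\varepsilon$. We write $o(K)$ for $K\cdot o(1)$, and similarly for other factors. In particular, *all estimates are uniform over $t\ge T$ and over the update times.*

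The first result says that, when its weights are nonnegative, node $i$ broadcasts essentially when $R_i$ reaches zero.

*Theorem 1:* Under Assumptions 1–3, for small $K$ and $\eta$, the scheme (2), (3) satisfies $x(t)\to0$. Moreover, for $t\ge T$:

(a) $a_i(t)\le1+O(K)$, and $a_i(t)=1+O(K)$ if $i$ broadcasts at $t$;

(b) $R_i(t)\ge-o(K)$ if $i$ broadcasts at $t$;

(c) $R_i(t)\le\frac K{m_i}\sum_j\max\{-J_{ij},0\}+o(K)$ at every $t$.

*Proof:* We first locate the state, and then expand the trigger condition to first and second order in $K$.

*Step 1: The state.* Let $\eta\le1$ and let $K$ be small. Every interval of length $K$ contains between $1$ and $2K/\alpha$ updates of each node.

We claim that $\|d_i(t)\|\le2L\|x(t)\|$ for all $i$ and $t\ge0$. This holds at $t=0$. Suppose it holds before an update time $t$. Then each update up to and including $t$ changes $x$ by at most $2L\alpha\|x\|$. Hence $x(t)\neq0$, and $\|x(u^-)\|\le2\|x(t)\|$ for positive $u\in[t-K,t]$. If $u$ is the latest update of node $j$ in $(0,t]$, then (3) gives

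$$\|x_j(t)-\hat x_j(t)\|\le K\|d_j(u^-)\|\le4LK\|x(t)\|. \tag{6}$$

If there is no such update, the left side is zero. Thus $\|d_i(t)\|\le L(1+4LK\sqrt N)\|x(t)\|$, and the claim follows by induction.

Fix any $t\ge0$ and put $r=\|x(t)\|$ and $\bar d=-\nabla H(x(t))$. Within time $5K$ of $t$, both $x$ and $\hat x$ equal $x(t)+O(Kr)$. For times $u,u_1,u_2$ in this range, and also for left limits, Assumption 1 then gives

$$d_j(u)=\bar d_j+O(Kr),\qquad x_j(u_2)-x_j(u_1)=(u_2-u_1)\bar d_j+O(K^2r). \tag{7}$$

In particular,

$$x(t+K)=x(t)-K\nabla H(x(t))+O(K^2\|x(t)\|). \tag{8}$$

This is Euler's method with a second-order local error. Hence $x\to y$ uniformly on bounded intervals as $K\to0$, uniformly in the update times.

Write $x=p+q$ with $p\in E$ and $q\perp E$, and let $\mu_2>\mu$ be the next eigenvalue of $A$. Given $\sigma\in(0,1)$, put $\beta=\frac14\min\{\mu,\sigma(\mu_2-\mu)\}$. By (8), there is $r_0\in(0,\sigma]$ such that, for $\|x(t)\|\le r_0$ and small $K$,

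$$\|x(t+K)-(I-KA)x(t)\|\le K\beta\|x(t)\|.$$

If $x(t)$ lies in $\mathcal C=\{\|x\|\le r_0,\ \|q\|\le\sigma\|p\|\}$, it follows that $\|x(t+K)\|\le(1-\mu K/2)\|x(t)\|$ and

$$\|q(t+K)\|\le\big[\sigma(1-K\mu_2)+2K\beta\big]\|p(t)\|\le\sigma(1-K\mu-2K\beta)\|p(t)\|\le\sigma\|p(t+K)\|.$$

So $x(t+K)\in\mathcal C$. By Assumption 2, $y(T)$ lies in the interior of $\mathcal C$ for some $T$. For small $K$ we therefore have $x(t)\in\mathcal C$ on $[T,T+K]$, and hence for all $t\ge T$, and $x(t)\to0$. Since $\sigma$ was arbitrary,

$$r=o(1),\qquad \bar d=cv+o(r),\qquad\text{where } c=-\mu r,\quad v=\frac{p(t)}{\|p(t)\|}. \tag{9}$$

By Assumption 3, each $\|\bar d_j\|$ is at least a constant multiple of $r$. We increase $T$ by one so that these facts also hold at the slightly earlier times used below.

*Step 2: First order.* By (6) and (7), $\|x_j-\hat x_j\|\le K\|\bar d_j\|+O(K^2r)$ on $[t,t+3K]$. Over this interval $x_j$ moves by $3K\bar d_j+O(K^2r)$, so node $j$ must broadcast in it.

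At an update time $t$ of node $j$, define

$$\rho_j(t)=\frac{\|x_j(t)-\hat x_j(t^-)\|}{\|d_j(t^-)\|}.$$

The node broadcasts if and only if $\rho_j(t)\ge K$. By (7), $\rho_j(t)=t-\tau_j(t)+O(K^2)$. Since updates are at most $\eta K^2$ apart, consecutive broadcasts are $K+O(K^2)$ apart. This proves (a). By (7) and (9), each broadcast of $j$ within time $2K$ of $t$ changes $\hat x_j$ by $Kcv_j+o(Kr)$.

*Step 3: Second order.* Let $t$ be an update time of $i$ with $a_i(t)=1+O(K)$. Put $\tau=\tau_i(t)$ and $h=t-\tau$. For an update $u\in(\tau,t]$ of $i$, let $k_j(u)$ be the number of broadcasts of $j$ in $(u,t)$. The Hessian is $A+o(1)$ at all points involved, so

$$d_i(u^-)-d_i(t^-)=c\Big[(t-u)A_{ii}v_i+K\sum_{j\ne i}k_j(u)A_{ij}v_j\Big]+o(Kr). \tag{10}$$

We multiply by $\alpha$ and sum over $u$. Assumption 1 gives

$$\alpha\sum_u1=h+o(K^2),\qquad\alpha\sum_u(t-u)=\frac{K^2}2+O(K^3),$$

$$\alpha\sum_uk_j(u)=\sum_\theta(\theta-\tau)+O(K^2),$$

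where $\theta$ ranges over the broadcasts of $j$ in $(\tau,t)$. By (a) there are at most two of these.

We claim that $\sum_\theta(\theta-\tau)=K(1-a_j(t))+O(K^2)$. If there is no such broadcast, then $a_j(t)\ge a_i(t)$, so $a_j(t)=1+O(K)$. Otherwise the last one contributes $h-Pa_j(t)$, and an earlier one contributes $O(K^2)$. The claim holds in both cases. Therefore $x_i(t)-\hat x_i(t^-)=h\,d_i(t^-)+w$, where

$$w=cK^2\Big[\frac12A_{ii}v_i+\sum_{j\ne i}(1-a_j(t))A_{ij}v_j\Big]+o(K^2r).$$

Expanding the norm gives

$$\rho_i(t)=h+\frac{d_i(t^-)'w}{\|d_i(t^-)\|^2}+O(K^3).$$

Substituting $d_i(t^-)=cv_i+o(r)$ and using (4), we obtain

$$\rho_i(t)=h+\frac{\mu K^2}2+\frac{K^2}{m_i}\sum_jJ_{ij}\Big(a_j(t)-\frac12\Big)+o(K^2)=K+PR_i(t)+o(K^2). \tag{11}$$

Together with (a), this proves (b).

For (c), choose $C$ so that the last term of (5) is at most $CK$ in absolute value. If $a_i(t)<1-CK$, then $R_i(t)<0$. Otherwise let $u$ be the last update of $i$ strictly before $t$, so that $t-u\le\eta K^2$. Node $i$ did not broadcast at $u$, and $a_i(u)=1+O(K)$. Thus (11) gives $R_i(u)\le o(K)$. From $u$ to $t$, each age rises by at most $o(K)$ and falls by at most $1+O(K)$. Substituting in (5) proves (c). ■

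## IV. Emergence of a Schedule

We now restrict the signs of the weights.

*Assumption 4:* All $J_{ij}$ are nonnegative, and the graph $\mathcal G$ whose edges are the pairs with $J_{ij}>0$ is connected.

We call such coupling *attractive*: along the slowest mode, progress by one node pulls the others forward. Nodes adjacent in $\mathcal G$ are called *neighbors*. Section V gives classes of problems that satisfy the assumption.

Let $M=\operatorname{diag}(m_i)$, let $\mathcal L$ be the Laplacian given by $(\mathcal L\chi)_i=\sum_jJ_{ij}(\chi_i-\chi_j)$, and put $\Lambda=\lambda_{\max}(A)-\mu$. Whatever the signs of the weights, (4) gives the standard ground-state identity

$$\chi'\mathcal L\chi=w'(A-\mu I)w,\qquad w_i=\chi_iv_i. \tag{12}$$

Hence $Q=M^{-1/2}\mathcal LM^{-1/2}$ satisfies $0\preceq Q\preceq\Lambda I$. Under Assumption 4, its kernel is spanned by $M^{1/2}\mathbf 1$.

Next we describe the schedules that can arise. For an ordering $\pi$ of the nodes and $\phi\in\mathbb R^N$, set

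$$g_{ij}=\phi_i-\phi_j+\mathbb 1[\,i\text{ precedes }j\text{ in }\pi\,] \tag{13}$$

for neighbors $i,j$. Then $g_{ij}+g_{ji}=1$. We read $g_{ij}$ as the fraction of a period from a broadcast of $j$ to the next broadcast of $i$.

Since $\mathcal G$ is connected, minimizing $\sum_{i<j}J_{ij}(g_{ij}-\frac12)^2$ over $\phi$ determines a unique family $g^\pi$. Among the families (13), it is characterized by

$$\sum_jJ_{ij}\Big(g_{ij}-\frac12\Big)=0\qquad\text{for every }i. \tag{14}$$

We call $g^\pi$ a *balanced schedule*. It is *feasible* if all its entries lie in $[0,1]$, and *strict* if they lie in $(0,1)$. There are finitely many balanced schedules, and a strict one corresponds to a local minimum of (1). Finally, put

$$\gamma=\min_{\{i,j\}\in\mathcal G}J_{ij}^2\Big(\frac1{m_i}+\frac1{m_j}\Big),\qquad \nu=\Big\lfloor\frac{\Lambda}{4\gamma}\sum_{i<j}J_{ij}\Big\rfloor.$$

*Theorem 2:* Let Assumptions 2–4 hold, and let $\varepsilon>0$. There are $T,K_0,\eta_0>0$, depending only on $H,\mathbf s^0,\varepsilon$, such that the following holds for the scheme (2), (3) whenever $K\le K_0$ and Assumption 1 holds with $\eta\le\eta_0$.

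(a) After time $T$, there are at most $\nu$ overtakings between neighbors in the whole network. Thus neighbors eventually alternate strictly. On any interval after $T$, the message counts of any two nodes differ by at most $N-1+\nu$.

(b) There is a feasible balanced schedule $g$ such that, at every sufficiently late broadcast time $t$ of any node $i$, and for every neighbor $j$,

$$|t-\tau_i(t)-P|\le\varepsilon K^2,\qquad|t-\tau_j(t)-g_{ij}P|\le\varepsilon K. \tag{15}$$

(c) If every feasible balanced schedule is strict, then $T$ can be chosen so that no node overtakes a neighbor after $T$ and (15) holds at every broadcast after $T$.

*Proof:* We construct a bounded nonnegative function $\Psi$ that falls by almost $\gamma$ at each overtaking and rises by at most $o(1)$ between overtakings. Throughout, overtakings are between neighbors. We enlarge $T$ so that Theorem 1 applies from time $T-1$.

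*Step 1: Effect of one broadcast.* Let $\tau_1,\dots,\tau_N$ be the most recent broadcast times, which are distinct by Assumption 1. Define the right-continuous step functions

$$f_{ij}=\frac{\tau_i-\tau_j}P-\frac12\operatorname{sgn}(\tau_i-\tau_j),\qquad G_i=\sum_jJ_{ij}f_{ij},$$

$$U=\frac12\sum_{i<j}J_{ij}f_{ij}^2,\qquad S=\sum_i\frac{G_i^2}{m_i},\qquad\Psi=2\Lambda U-S.$$

Then $f_{ij}=-f_{ji}$, and $|f_{ij}|\le\frac12+O(K)$ by Theorem 1(a).

Suppose $i$ broadcasts at $t$. Plain symbols denote values just before the broadcast, and a superscript $+$ denotes values just after it. Put $\xi=a_i(t)-1=O(K)$. For $j\neq i$,

$$f_{ij}^+=a_j(t)-\frac12=f_{ij}+\xi+\mathbb 1[\tau_j<\tau_i]. \tag{16}$$

Theorem 1(b), (c) and Assumption 4 give $R_i(t)=o(K)$, that is,

$$\xi=-\frac K{m_i}G_i^++o(K). \tag{17}$$

*Step 2: An overtaking increases $S$.* Suppose $i$ overtakes a nonempty set $\mathcal I$ of neighbors at $t$, and put $b=\sum_{j\in\mathcal I}J_{ij}$. For $j\in\mathcal I$ we have $a_i(t)<a_j(t)\le1+O(K)$. Hence

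$$\tau_i-\tau_j=O(K^2),\qquad f_{ij}=-\tfrac12+O(K),\qquad f_{ij}^+=\tfrac12+O(K). \tag{18}$$

It follows that $U^+=U+O(K)$. Up to $O(K)$, the broadcast raises $G_i$ by $b$, lowers $G_j$ by $J_{ij}$ for each $j\in\mathcal I$, and leaves the other entries unchanged. Therefore

$$S^+-S=2\sum_{j\in\mathcal I}J_{ij}\Big(\frac{G_i^+}{m_i}-\frac{G_j}{m_j}\Big)-\frac{b^2}{m_i}+\sum_{j\in\mathcal I}\frac{J_{ij}^2}{m_j}+O(K). \tag{19}$$

Fix $j\in\mathcal I$. We estimate $\tau_i-\tau_j$ from both sides.

For the upper bound, we use that $j$ has not yet broadcast at $t$. For every $l\ne j$,

$$f_{jl}\le a_l(t)-a_j(t)+\tfrac12=a_l(t)-\tfrac12+O(K).$$

The weights are nonnegative, so $R_j(t)\le o(K)$ implies $a_j(t)-1\le-KG_j/m_j+o(K)$. Subtracting (17) gives

$$\frac{\tau_i-\tau_j}P\le K\Big(\frac{G_i^+}{m_i}-\frac{G_j}{m_j}\Big)+o(K). \tag{20}$$

For the lower bound, we look one period back. Theorem 1 gives $R_i(\tau_j)\le o(K)$ and $R_i(\tau_i)\ge-o(K)$. The interval $[\tau_j,\tau_i)$ has length $O(K^2)$, so $i$ does not broadcast in it. Thus $a_i$ rises by $(\tau_i-\tau_j)/P$ between its endpoints. Each $l\in\mathcal I$ with $\tau_l\ge\tau_j$, including $j$, broadcasts in this interval, so its age falls by $1+O(K)$. No other age rises by more than $O(K)$. By (5),

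$$\frac{\tau_i-\tau_j}P\ge\frac K{m_i}\sum_{l\in\mathcal I:\ \tau_l\ge\tau_j}J_{il}-o(K). \tag{21}$$

Combine (20) and (21), substitute in (19), and use the identity

$$2\sum_{j\in\mathcal I}\ \sum_{l\in\mathcal I:\ \tau_l\ge\tau_j}J_{ij}J_{il}=b^2+\sum_{j\in\mathcal I}J_{ij}^2.$$

The terms in $b^2$ cancel, leaving

$$S^+-S\ge\sum_{j\in\mathcal I}J_{ij}^2\Big(\frac1{m_i}+\frac1{m_j}\Big)-o(1).$$

Consequently,

$$\Psi^+\le\Psi-\gamma|\mathcal I|+o(1). \tag{22}$$

*Step 3: Intervals without overtaking.* Put $z=M^{-1/2}G$, so that $S=\|z\|^2$. This vector is $O(1)$. It lies in the range of $Q$ because $\sum_iG_i=0$.

Suppose there is no overtaking in $(t_0,t]$. Let $\psi_i(t)$ be the sum of $\xi$ over the broadcasts of $i$ in this interval. By (16), for neighbors $i,j$,

$$f_{ij}(t)=f_{ij}(t_0)+\psi_i(t)-\psi_j(t),\qquad\text{so}\qquad G(t)=G(t_0)+\mathcal L\psi(t). \tag{23}$$

First let $t\le t_0+1$. Node $i$ has $O(1/K)$ broadcasts, spaced $K+O(K^2)$ apart, and $G$ changes by $O(K)$ between consecutive ones. Summing (17) therefore gives

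$$\psi_i(t)=-\frac1{m_i}\int_{t_0}^tG_i(u)\,du+o(1).$$

Hence $z(t)=z(t_0)-\int_{t_0}^tQz(u)\,du+o(1)$, and Gronwall's inequality yields

$$z(t)=e^{-(t-t_0)Q}z(t_0)+o(1). \tag{24}$$

On the range of $Q$, the map $e^{-Q}$ is a strict contraction. If (24) is applied on successive unit intervals, the errors thus form a convergent geometric series. So (24) holds uniformly, however long the interval without overtaking is.

Let $Q^\dagger$ be the pseudoinverse of $Q$. At any time, define

$$\chi=M^{-1/2}Q^\dagger z,\qquad f^*_{ij}=f_{ij}-\chi_i+\chi_j.$$

Then $\mathcal L\chi=G$, so $\sum_jJ_{ij}f^*_{ij}=0$. On the edges of $\mathcal G$, the family $f^*+\frac12$ has the form (13), with $\pi$ the order of $\tau_1,\dots,\tau_N$. By (14) it is a balanced schedule. By (23) and uniqueness, it does not change between overtakings.

The balance equations cancel the cross term in $U$, and we obtain

$$\Psi=\Lambda\sum_{i<j}J_{ij}(f_{ij}^*)^2+z'(\Lambda Q^\dagger-I)z.$$

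On the range of $Q$, the matrix $\Lambda Q^\dagger-I$ is positive semidefinite and commutes with $Q$. Therefore $\Psi\ge0$ at all times. Moreover, by (24),

$$\Psi(t)\le\Psi(t_0)+o(1)\qquad\text{if there is no overtaking in }(t_0,t]. \tag{25}$$

*Step 4: Conclusions.* We have $\Psi(T)\le\frac\Lambda4\sum_{i<j}J_{ij}+O(K)$. Consider a broadcast that brings the number of overtakings since $T$ to $k\geq1$. Applying each of (22) and (25) at most $k$ times gives

$$0\le\frac\Lambda4\sum_{i<j}J_{ij}+O(K)-k\big(\gamma-o(1)\big).$$

Since $k$ is an integer, $k\le\nu$ once the error terms are small enough. The message counts of two neighbors differ by at most one plus the number of overtakings between them. Summing along a path in $\mathcal G$ completes (a).

After the last overtaking, $g=f^*+\frac12$ is fixed. By (24), eventually $z=o(1)$ and $f=f^*+o(1)$. Thus the entries of $g$ lie within $o(1)$ of $[0,1]$. Since there are finitely many balanced schedules, $g$ is feasible. Equations (16) and (17) now give (15), which proves (b).

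Under the hypothesis of (c), there is $\beta>0$ such that, for every balanced schedule, $\max|g_{ij}-\frac12|$ differs from $\frac12$ by at least $2\beta$. By (24), there is $T_1$, depending only on $H$ and $\varepsilon$, with the following property. Once a time $T_1$ has passed without overtaking, both (15) and $|f_{ij}-f_{ij}^*|\le\beta$ hold until the next overtaking.

During that time $|f^*_{ij}|\le\frac12+\beta+O(K)$ on all edges. By the choice of $\beta$, this forces $|f_{ij}^*|\le\frac12-2\beta$, and so $|f_{ij}|\le\frac12-\beta$. By (18), there can be no next overtaking. Among $\nu+1$ consecutive intervals of length $T_1$, at least one is free of overtakings. Replacing $T$ by $T+(\nu+1)T_1$ proves (c). ■

The bound $\nu$ does not depend on $K$, $\alpha$ or the update times. In case (c), the time needed to form the schedule is bounded independently of them as well, and a positive fraction of the period separates the broadcasts of neighbors. The next result shows that this case is the typical one.

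*Corollary 1:* In the setting of Theorem 2, part (c) applies in each of the following cases.

1. $\mathcal G$ is a tree. Every gap $g_{ij}$ is then $1/2$.
2. $\mathcal G$ is complete with equal weights. The schedule is then a round robin with spacing $P/N$.
3. $\mathcal G$ is a ring with equal weights. The gaps around the ring then all equal $k/N$ for some $1\le k\le N-1$.
4. $\mathcal G$ is any connected graph, and its weights $J_{ij}$ lie outside a set of Lebesgue measure zero.

*Proof:* On a tree, $\phi$ can be chosen to make every entry of (13) equal to $1/2$.

On the complete graph, let $\phi_i$ be the rank of $i$ in $\pi$, divided by $N$. For fixed $i$, the entries $g_{ij}$ are then $1/N,\dots,(N-1)/N$, so (14) holds.

On the ring, (14) makes all $g_{i+1,i}$ equal. By (13), their sum is an integer between $1$ and $N-1$.

In general, each $g^\pi_{ij}$ is a rational function of the weights. Compare the minimizer with a fixed $\phi$ for which $g_{ij}=1/2$. This shows that $J_{ij}(g^\pi_{ij}-\frac12)^2$ stays bounded as $J_{ij}\to\infty$ with the other weights fixed. So $g^\pi_{ij}$ is not identically zero, and it vanishes only on a null set. A feasible schedule that is not strict has a zero entry, and there are finitely many choices of $\pi,i,j$. ■

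### A. Weights of Mixed Sign

Strong convexity cannot replace Assumption 4. A single negative weight can destroy both the alternation and the equal sharing of the load.

*Theorem 3:* Consider four scalar nodes with

$$H(\mathbf s)=\frac12\|\mathbf s\|^2+\frac{(s_1-s_3)^2+(s_2-s_3)^2}2-\frac{(s_1-s_2)^2}{20}+\frac{(s_3-s_4)^2}{200},$$

and any $\mathbf s^0$ with $\sum_is_i^0\neq0$. Then $H$ is strongly convex, and Assumptions 2 and 3 hold. Let $N_i(t)$ count the broadcasts of node $i$ up to time $t$. Under Assumption 1, for all sufficiently small $K$ and $\eta$,

$$\liminf_{t\to\infty}\frac{N_4(t)-N_3(t)}t\ge\frac1{50}.$$

*Proof:* Since $(s_1-s_2)^2\le2(s_1-s_3)^2+2(s_2-s_3)^2$, the smallest eigenvalue is $\mu=1$. It is simple, with $v=\mathbf 1/2$. The ratios $J_{ij}/m_i$ are $1$ on the pairs $\{1,3\}$ and $\{2,3\}$, $-0.1$ on $\{1,2\}$, $0.01$ on $\{3,4\}$, and zero otherwise.

We first show that node 3 eventually alternates with each of nodes 1 and 2. Suppose that $i$ overtakes $j$ at a late time $t$, where $\{i,j\}$ is $\{1,3\}$ or $\{2,3\}$. As before, $a_i(t)$ and $a_j(t)$ are $1+O(K)$.

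Theorem 1 gives $R_j(t)-R_i(t)\le0.1K+o(K)$. In this difference, the terms of the pair $\{i,j\}$ cancel up to $O(K^2)$. The remaining coefficients have absolute values that sum to $1.11$. Hence

$$(\tau_i-\tau_j)/P\le(0.1+0.555)K+o(K).$$

Theorem 1 also gives $R_i(\tau_i)-R_i(\tau_j)\ge-0.1K-o(K)$. Up to $O(K^2)$, the broadcast of $j$ lowers $R_i$ by $K$, and the other broadcasts in $[\tau_j,\tau_i)$ raise it by at most $0.1K$. Hence $(\tau_i-\tau_j)/P\ge0.8K-o(K)$, a contradiction.

Let $c_n$ be the $n$th broadcast time of node 3. For large $n$, nodes 1 and 2 each broadcast once in $(c_n,c_{n+1})$. Write the earlier time as $b_n=c_n+p_nP$ and the later as $c_n+q_nP$. By Theorem 1(a), $p_n$ and $q_n$ change by $O(K)$ from one $n$ to the next.

At time $b_{n+1}$, the sender has age at most $(b_{n+1}-b_n)/P$. Node 3 has age $p_n+O(K)$, and the other node of $\{1,2\}$ has age $1-q_n+p_n+O(K)$. Applying Theorem 1(b) at $b_{n+1}$ and at $c_{n+1}$ gives

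$$\frac{b_{n+1}-b_n}P\ge1-K\Big[p_n-\frac12-0.1\Big(\frac12-q_n+p_n\Big)\Big]-o(K),$$

$$\frac{c_{n+1}-c_n}P\ge1-K\big[1-p_n-q_n+0.005\big]-o(K).$$

Twice the first inequality plus the second has right side

$$3+K\big[0.095+0.8(q_n-p_n)\big]-o(K)\ge3+0.093K.$$

Since $b_n-c_n$ is bounded, $\liminf c_n/n\ge P(1+0.031K)$. By Theorem 1(c), late broadcasts of node 4 are at most $P(1+0.006K)$ apart. The difference of the two rates is therefore at least $0.025-O(K)$. ■

## V. Formation and Coverage Control

We give two structural conditions under which Theorem 2 applies.

*Proposition 1:* Assumptions 3 and 4 hold in each of the following cases.

(a) $A=A_0\otimes I$, where the $N\times N$ matrix $A_0$ is irreducible and has nonpositive off-diagonal entries.

(b) There is a tree on the nodes that contains every pair $i\ne j$ with $A_{ij}\ne0$, the eigenvalue $\mu$ is simple, and no block of its eigenvector vanishes. In this case $\mathcal G$ is that tree.

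*Proof:* In case (a), the Perron–Frobenius theorem shows that the smallest eigenvalue of $A_0$ is simple and has a positive unit eigenvector $u$. The unit vectors of $E$ have blocks $v_i=u_ie$ with $\|e\|=1$. Thus $m_i=u_i^2$ and $J_{ij}=-(A_0)_{ij}u_iu_j$.

In case (b), let $\chi$ be the indicator of one side of an edge $\{i,j\}$ of the tree. The vector $w$ in (12) is not a multiple of $v$, so $J_{ij}=\chi'\mathcal L\chi>0$. ■

### A. Formation Control

Consider vehicles that keep prescribed offsets $b_{ij}$ while moving toward targets $r_i$, with

$$H(\mathbf s)=\frac12\sum_{i<j}w_{ij}\|s_i-s_j-b_{ij}\|^2+\frac\mu2\sum_i\|s_i-r_i\|^2.$$

Here $\mu>0$, and the weights $w_{ij}\ge0$ define a connected graph. Proposition 1(a) applies, with $m_i=1/N$ and $J_{ij}=w_{ij}/N$. Assumption 2 holds whenever the initial centroid differs from the centroid of the targets.

For a $\Delta$-regular graph with unit weights, $\Lambda\le2\Delta$ and so $\nu\le N\Delta^2/8$. On the complete graph with unit weights, in the regime of Theorem 2, the vehicles end up transmitting in turn at nearly equal intervals. They do so without exchanging any scheduling information.

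### B. Coverage Control

The coverage problem of [1] is equivalent to minimizing

$$H(\mathbf s)=\int_\Omega D(\omega)\prod_i\big[1-p_i(\omega,s_i)\big]\,d\omega,$$

where $D$ is an integrable event density and $p_i$ is the detection probability of sensor $i$. Suppose that each $p_i$ has bounded, continuous first and second derivatives in $s_i$. Then $A_{ij}=0$ unless the sensing regions of $i$ and $j$ overlap in the limiting deployment.

Suppose also that these overlaps form a tree, as they may along a corridor. If Assumption 2 and the eigenvector conditions of Proposition 1(b) hold, then Corollary 1 applies. In the regime of Theorem 2, the sensors split into the two color classes of the tree, and the classes transmit about half a period apart. If the overlap graph has cycles, the signs of the $J_{ij}$ must be checked.

## VI. Conclusion

A threshold proportional to the local gradient gives all nodes nearly the same natural period, and the messages needed for optimization couple their phases. Under Assumptions 1–4, with small $K$ and $\eta$, we have shown that this coupling produces a schedule in which neighbors alternate and all nodes share the load equally. The order of neighbors changes only a bounded number of times after the transient, and the final gaps approximately solve (14). With weights of mixed sign, no such schedule need form.

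The results have three limitations. The constants $K_0$ and $\eta_0$ depend on the problem and are not explicit. Separation is guaranteed only between nodes coupled through the objective, which need not be all the nodes that interfere by radio. Finally, inequality (21) relies on messages arriving at once. It remains open how much of the schedule survives the bounded delays allowed in [1].
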